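# Transfer via Soft Homomorphisms: A Telescoping Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A soft homomorphism lets an agent estimate the optimal Q-function of a new task by averaging that of a solved task. Sorg and Singh showed that this estimate is never too low, and that it is too high by at most $K/(1-\gamma)$, where $K$ is small when the mapping between the tasks is nearly deterministic. Their proof uses two inductions and a lemma on exchanging a maximum with a sum. We obtain both bounds from one telescoping sum, which expresses the error as a discounted total of nonnegative terms. The same identity bounds the loss of the transferred policy and determines exactly when the transfer is free of error.

**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Theory

**Keywords:** Markov decision process, soft homomorphism, reward shaping

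## 1. INTRODUCTION

An agent that reuses the solution of an old task needs to know how far that solution can be trusted. When tasks are Markov Decision Processes (MDPs), a homomorphism from the new *target* task to the solved *source* task preserves optimal values exactly [10]. Sorg and Singh [14] introduced *soft* homomorphisms, which send each target state to a distribution over source states. Their main result, Theorem 1 of [14], bounds the resulting error on both sides.

Theirs is the only earlier proof of the full statement that we know. Barreto, Precup and Pineau [1] invoke the theorem in their analysis of stochastic factorization. Recent work proves related statements under extra hypotheses. Shihab, Akter and Sharma [12] allow approximate constraints, but assume that the source states assigned to a target state share an optimal action. Liu and Li [7] use occupancy measures to prove a one-sided comparison, with a criterion for equality, when the mapping is invertible.

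The proof in [14] compares two runs of value iteration, so it must move a maximum past a sum at every step, once for each bound. We instead compare the transferred Q-function with the value of an arbitrary fixed policy. This comparison is linear and gives an equality. The two bounds then come from two choices of policy.

The telescoping device is not new. It underlies potential-based reward shaping [8] and the performance difference lemma [5]. Our contribution is to observe that, with the averaged source value as the potential, it reduces the whole theorem to the inspection of one weighted sum.

### 1.1 Background on MDPs

Let $\langle S,A,T,R,\gamma\rangle$ be an MDP with finite or countable state set $S$, finite action set $A$, transition probabilities $T(s,a,s')$ and bounded rewards $R(s,a)$. We take $0\le\gamma<1$ until Section 2.3, which covers $\gamma=1$.

For a policy $\pi:S\to A$, let $\mathbb E^\pi_{s,a}$ denote expectation over trajectories with $(s_0,a_0)=(s,a)$ and $a_t=\pi(s_t)$ for $t\ge1$. The Q-function of $\pi$ is

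$$Q^\pi(s,a)=\mathbb E^\pi_{s,a}\sum_{t\ge0}\gamma^tR(s_t,a_t).$$

Value iteration starts from $Q_{-1}=0$ and sets

$$Q_m(s,a)=R(s,a)+\gamma\sum_{s'}T(s,a,s')\max_bQ_{m-1}(s',b).\tag{1}$$

We use only the textbook description of the optimal Q-function [9, Chapter 6], which is also the starting point of [14]. The limit $Q^*=\lim_mQ_m$ exists and is bounded. We have $Q^\pi\le Q^*$ for every policy, with equality everywhere for an optimal policy, and an optimal policy exists. With $V^*(s)=\max_aQ^*(s,a)$, the Bellman equation holds:

$$Q^*(s,a)=R(s,a)+\gamma\sum_{s'}T(s,a,s')V^*(s').\tag{2}$$

## 2. SOFT HOMOMORPHISMS

Fix a target MDP $M=\langle S,A,T,R,\gamma\rangle$ and a source MDP $M'=\langle X,A,T',R',\gamma\rangle$. A value function evaluated at $s\in S$ belongs to the target, and one evaluated at $x\in X$ belongs to the source.

### 2.1 Soft Constraints

The definitions in this subsection are those of [14].

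**Definition 1.** A *soft homomorphism* $f$ assigns to each $s\in S$ a probability distribution $f_s$ on $X$ so that, for all $s$, $a$ and $x'$,

$$\sum_xf_s(x)R'(x,a)=R(s,a),\tag{3}$$

$$\sum_xf_s(x)T'(x,a,x')=\sum_{s'}T(s,a,s')f_{s'}(x').\tag{4}$$

The *lifted Q-function* is

$$\hat Q(s,a)=\sum_xf_s(x)Q^*(x,a),$$

and a *lifted policy* chooses in each state an action that maximizes $\hat Q$.

Let $\tilde x_s$ be a most likely state under $f_s$. Let $Q_m^+(s)$ and $Q_m^-(s)$ be the supremum and infimum of $Q_m(x,a)$ over all actions $a$ and all $x$ with $f_s(x)>0$. The constant in the error bound is

$$K=\sup_{s,m}\,\bigl(1-f_s(\tilde x_s)\bigr)\bigl(Q_m^+(s)-Q_m^-(s)\bigr).$$

### 2.2 Error Bounds

Define the *gap* of action $a$ in target state $s$ by

$$g(s,a)=\sum_xf_s(x)\bigl[V^*(x)-Q^*(x,a)\bigr]\;\ge\;0.\tag{5}$$

In words, the gap is the amount by which $a$ falls short of optimal, averaged over the source states that represent $s$. Lemma 1 shows that every policy earns the lifted value minus the discounted gaps of the actions it chooses.

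**LEMMA 1.** *Let $f$ be a soft homomorphism from $M$ to $M'$. For every target policy $\pi$ and all $s\in S$, $a\in A$,*

$$\hat Q(s,a)=Q^\pi(s,a)+\mathbb E^\pi_{s,a}\sum_{t\ge1}\gamma^tg(s_t,a_t).\tag{6}$$

PROOF. Average the source's Bellman equation (2) over $f_s$, and apply (3) and (4):

$$\begin{aligned}
\hat Q(s,a)&=\sum_xf_s(x)\Bigl[R'(x,a)+\gamma\sum_{x'}T'(x,a,x')V^*(x')\Bigr]\\
&=R(s,a)+\gamma\sum_{s'}T(s,a,s')\sum_{x'}f_{s'}(x')V^*(x').
\end{aligned}$$

By (5), the last inner sum equals $\hat Q(s',b)+g(s',b)$ for *every* action $b$. Hence, for each $t\ge0$,

$$\mathbb E^\pi_{s,a}\bigl[\hat Q(s_t,a_t)-\gamma\hat Q(s_{t+1},a_{t+1})\bigr]=\mathbb E^\pi_{s,a}\bigl[R(s_t,a_t)+\gamma g(s_{t+1},a_{t+1})\bigr].$$

Multiply by $\gamma^t$ and sum over $t$. Since $\hat Q$ is bounded, the left side telescopes to $\hat Q(s,a)$, which gives (6). □

We can now read off the theorem of Sorg and Singh.

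**THEOREM 1.** *Let $f$ be a soft homomorphism from $M$ to $M'$. For all $s\in S$, $a\in A$,*

$$Q^*(s,a)\le\hat Q(s,a)\le Q^*(s,a)+\frac{\gamma K}{1-\gamma}.\tag{7}$$

PROOF. For the lower bound, take $\pi$ optimal in (6) and use $g\ge0$.

For the upper bound, let $\pi(s)$ be an action that is optimal in the source state $\tilde x_s$. In the sum (5) for $g(s,\pi(s))$, the term $x=\tilde x_s$ vanishes. The other terms have total weight $1-f_s(\tilde x_s)$. Each bracket of positive weight is the limit of $\max_bQ_m(x,b)-Q_m(x,\pi(s))$, so it is at most $\sup_m(Q_m^+(s)-Q_m^-(s))$. Thus $g(s,\pi(s))\le K$ for all $s$, and (6) gives

$$\hat Q(s,a)\le Q^\pi(s,a)+\sum_{t\ge1}\gamma^tK\le Q^*(s,a)+\frac{\gamma K}{1-\gamma}.\qquad\square$$

This completes the proof of the main result. The bound stated in [14] has $K$ in place of $\gamma K$, and so follows from (7). The extra factor $\gamma$ is already implicit in inequality (10) of that paper.

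Lemma 1 has two further consequences. The first concerns the lifted policy. Sorg and Singh control its loss by appeal to a general result [13], which leads to a bound of order $K/(1-\gamma)^2$. The identity saves a factor of $1/(1-\gamma)$.

**COROLLARY 1.** *Every lifted policy $\hat\pi$ satisfies, for all $s\in S$,*

$$Q^{\hat\pi}(s,\hat\pi(s))\ge V^*(s)-\frac{\gamma K}{1-\gamma}.$$

PROOF. The sum $\hat Q(s,a)+g(s,a)$ does not depend on $a$, so $\hat\pi(s)$ minimizes $g(s,\cdot)$. The proof of Theorem 1 shows that this minimum is at most $K$. By (6),

$$Q^{\hat\pi}(s,\hat\pi(s))\ge\max_a\hat Q(s,a)-\frac{\gamma K}{1-\gamma},$$

and $\max_a\hat Q(s,a)\ge V^*(s)$ by (7). □

The second consequence characterizes exact transfer. Corollary 2 of [14] sketches an argument that agreement of optimal actions is sufficient (see also [12]). We obtain a converse as well. Call a target state $s'$ a *successor* if $T(s,a,s')>0$ for some $s$ and $a$.

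**COROLLARY 2.** *Let $\gamma>0$. Then $\hat Q=Q^*$ on $S\times A$ if and only if, for every successor $s'$, the source states in the support of $f_{s'}$ have an optimal action in common.*

PROOF. By (5), $b$ is such a common action exactly when $g(s',b)=0$. If every successor has one, let $\pi$ choose it. Then (6) gives $\hat Q=Q^\pi\le Q^*$, and (7) forces equality. Conversely, suppose $\hat Q=Q^*$ and take $\pi$ optimal in (6). The term $t=1$ must vanish for all $s$ and $a$, so $g(s',\pi(s'))=0$ at every successor. □

A small example shows that the coefficient of $K$ in (7) is the best possible.

**THEOREM 2.** *For every $\gamma\in[0,1)$ there is a soft homomorphism with $K>0$ for which the upper bound in (7) is an equality.*

PROOF. Fix $0<p\le1/2$. Let $X=A=\{0,1\}$, with $R'(x,a)=1$ if $a=x$ and $R'(x,a)=0$ otherwise. Every source transition leads to state $1$ with probability $p$. The target has a single state $s$, with $R(s,0)=1-p$ and $R(s,1)=p$. Then $f_s=(1-p,p)$ satisfies (3) and (4).

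In the source, $Q_m(x,a)=R'(x,a)+\sum_{t=1}^m\gamma^t$, so $K=p$. Moreover,

$$\hat Q(s,a)=R(s,a)+\frac{\gamma}{1-\gamma},\qquad Q^*(s,a)=R(s,a)+\frac{\gamma(1-p)}{1-\gamma}.$$

The difference is $\gamma K/(1-\gamma)$. □

### 2.3 Finite Horizons

The definition of an MDP in [14] permits $\gamma=1$. The expression $K/(1-\gamma)$ is then undefined, but the lower bound still has content. The same telescoping sum, stopped at time $m$, covers this case.

**THEOREM 3.** *Let $f$ be a soft homomorphism from $M$ to $M'$, let $\gamma\in[0,1]$, and put $\hat Q_m(s,a)=\sum_xf_s(x)Q_m(x,a)$. For all $m\ge0$, $s\in S$, $a\in A$,*

$$Q_m(s,a)\le\hat Q_m(s,a)\le Q_m(s,a)+K\sum_{t=1}^m\gamma^t.$$

PROOF. Define $g_k$ by (5), with $Q_k(x,a)$ and $\max_bQ_k(x,b)$ in place of $Q^*(x,a)$ and $V^*(x)$. Note that $\hat Q_{-1}=g_{-1}=0$. Let $\pi$ be a policy that may depend on time. The calculation in Lemma 1, started from (1), gives for $0\le t\le m$

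$$\mathbb E^\pi_{s,a}\bigl[\hat Q_{m-t}(s_t,a_t)-\gamma\hat Q_{m-t-1}(s_{t+1},a_{t+1})\bigr]=\mathbb E^\pi_{s,a}\bigl[R(s_t,a_t)+\gamma g_{m-t-1}(s_{t+1},a_{t+1})\bigr].$$

Multiplying by $\gamma^t$ and summing yields

$$\hat Q_m(s,a)=\mathbb E^\pi_{s,a}\sum_{t=0}^m\gamma^tR(s_t,a_t)+\mathbb E^\pi_{s,a}\sum_{t=1}^m\gamma^tg_{m-t}(s_t,a_t).$$

The maximum of the first expectation over such policies is $Q_m(s,a)$ [9, Chapter 4]. A maximizing policy gives the lower bound. For the upper bound, let $a_t$ maximize $Q_{m-t}(\tilde x_{s_t},\cdot)$ for $1\le t\le m$. As in Theorem 1, every gap in the second expectation is then at most $K$. □

For finite MDPs with $\gamma=1$, letting $m\to\infty$ gives $Q^*\le\hat Q$ whenever the limits that define these functions exist.

## 3. DISCUSSION

The proof of Theorem 1 keeps two observations from [14]: the soft constraints carry a Bellman equation from the source to the target, and the most likely source state need contribute no error. Both are proved above. The two inductions are gone, as are the exchanges of maximum and sum and the accounting of accumulated error. The lower bound says that no gap is negative, and the upper bound says that every state has an action whose gap is at most $K$.

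The usual modern route to such bounds is to estimate a Bellman residual and apply contraction (see, for example, [11]). Here that route would still bound the exchange of maximum and sum on both sides and then propagate the result through the nonlinear Bellman operator. Contraction alone controls only $|\hat Q-Q^*|$, so monotonicity would also be needed to recover the sign. Identity (6) displays the sign and the size together. It also names a policy that certifies the upper bound, which is why Corollary 1 costs so little.

Similar ideas appear in work on partial observability. If $f_s$ is read as a belief, then $\hat Q$ is the QMDP approximation [6], which is known to overestimate the optimal value [4]. The policy in our upper bound is the most-likely-state rule [2]. The loss due to missing observations has been bounded by a discounted sum of one-step regrets [3], and the loss of the QMDP policy has been studied through a residual term [15]. These works are close in spirit to Lemma 1 and Corollary 1. The argument given here needs no observation model or belief update, because constraints (3) and (4) already supply the one-step equation that it sums.
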